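# FRÉCHET MEAN VALUE INEQUALITIES IN ARBITRARY BANACH SPACES FOR FUNCTIONS WITH NONROUGH LIPSCHITZ ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Approximate Mean Value Inequality of Aussel, Corvellec and Lassonde assumes a smooth renorm, and its Fréchet version holds for all lower semicontinuous functions only in Asplund spaces. We replace these conditions on the space by a condition on the function. In any Banach space, a lower semicontinuous function whose local Lipschitz envelopes are not rough satisfies the inequality with exact Fréchet subgradients. Under the usual lower bound it also satisfies the multidirectional inequality. For a proper function bounded below, nonroughness of its inf-convolutions with coercive Lipschitz convex kernels is necessary and sufficient for the inequality to hold for the function and all these inf-convolutions. The results extend to countably generated bornologies. They apply to a class of nonconvex functionals on $L^\infty$ and $C(K)$, to lower semicontinuous functions on $L^1[0,1]$ that are monotone for the convex order, and to finite sums of lower semicontinuous quasiconvex functions. An example on $\ell_1$ shows that nonroughness of the function alone is not enough.

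## 1. Introduction

Since the work of Zagrodny [23], mean value theorems for a lower semicontinuous function $f$ on a Banach space $X$ have taken the following form. We say that $f$ satisfies the *Approximate Mean Value Inequality* for a subdifferential $\partial$ if, whenever $a\in\operatorname{dom}f$, $b\ne a$ and $r\le f(b)$ is real, there exist $c\in[a,b]\setminus\{b\}$, $x_n\to c$ with $f(x_n)\to f(c)$, and $x_n^*\in\partial f(x_n)$ such that
$$\liminf_n\langle x_n^*,c-x_n\rangle\ge0,\qquad \liminf_n\langle x_n^*,b-a\rangle\ge r-f(a).$$
Aussel, Corvellec and Lassonde [1, Theorem 4.2] proved this for every $f$ when $X$ has a $\partial$-smooth renorm. Their tool was the variational principle of Borwein and Preiss [3].

For the Fréchet subdifferential, Mordukhovich and Shao [17], building on Fabian [8], relaxed the hypothesis to the Asplund property. No weaker condition on the space is possible, since every other space carries a norm whose negative has no Fréchet subgradient. The abstract and multidirectional versions [22, 6, 2, 12] also rest on smoothness or on a sum rule valid for all functions (see [15]), so in the Fréchet case they stay within Asplund spaces. Outside these spaces, the published Fréchet inequalities known to us concern functions whose Fréchet and Clarke–Rockafellar subdifferentials coincide, such as the approximately convex functions of [19].

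Our aim is to isolate the obstruction for an individual function. Call a Lipschitz function *rough* on an open set if, at every point and every small scale, it violates Jensen's inequality by a fixed proportion of the scale. Theorem 4.1 states that, in any Banach space, $f$ satisfies the inequality with Fréchet subgradients as soon as its local Lipschitz envelopes are not rough. This hypothesis mentions no subgradient of $f$ and holds automatically in Asplund spaces. Theorem 4.2 gives a converse for proper functions bounded below: the corresponding global condition is equivalent to the inequality for $f$ together with all its Lipschitz regularizations.

We work with any countably generated bornology. Theorem 4.1 therefore contains the Fréchet and Clarke–Rockafellar cases of [1, Theorem 4.2], the Asplund space theorem of [17], and the Gâteaux and Hadamard cases in Asplund generated spaces, separable spaces included. It does not contain the Lipschitz-smooth or Hölder cases of [1], nor the cases of general bornologies or general axiomatic subdifferentials.

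The proof uses no smooth perturbation. We construct a convergent sequence of points at which $f$ is supported by flatter and flatter cones, and show that slight enlargements of all these cones support $f$ at the limit.

Definitions are collected in §2. Subgradients are constructed in §3, and the mean value inequalities are proved in §4. The resulting subdifferential criteria are listed in §5. In §6 we check the hypothesis for several classes of functions on spaces that need not be Asplund, and give the example on $\ell_1$.

## 2. Notations and definitions

In what follows, $X$ is a real Banach space, $B_X$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. We write $x_n\to_f x$ when $x_n\to x$ and $f(x_n)\to f(x)$. The support function of $D\subset X^*$ is $\sigma_D$. For a convex function $g$, we write $\partial g$ and $\partial_\varepsilon g$ for the subdifferential and $\varepsilon$-subdifferential of convex analysis. The Fréchet, Hadamard and Clarke–Rockafellar subdifferentials $\partial^F\subset\partial^H\subset\partial^{CR}$ are defined as in [1].

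We use four known results.

**(E)** (Ekeland [7].) Let $F$ be lower semicontinuous and bounded below on a closed set $A\subset X$, let $y\in A$ with $F(y)<\infty$, and let $\eta>0$. There is $z\in A$ with $F(z)+\eta\|z-y\|\le F(y)$ which minimizes $F+\eta\|\cdot-z\|$ on $A$.

**(C)** (See [5] and [1, §2].) The set $\partial^{CR}f(x)$ is weak\* closed. If $g$ is convex continuous and $f+g$ has a finite local minimum at $x$, then $\partial^{CR}f(x)$ meets $-\partial g(x)$.

**(F)** (Fabian [8].) A Lipschitz function on an Asplund space has Fréchet subgradients at a dense set of points.

**(S)** (Stegall [21], Namioka [18]; see also [9].) A bounded set $M\subset X$ is an *Asplund set* if every nonempty bounded subset of $X^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter for the seminorm $\sup_{h\in M}|\langle\cdot,h\rangle|$. This holds if and only if $M\subset T(B_Y)$ for some Asplund space $Y$ and some bounded operator $T:Y\to X$. Moreover, a bounded operator whose adjoint has norm separable range factors through an Asplund space.

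We fix a sequence $(M_j)$ of nonempty symmetric convex subsets of $B_X$. Let $\beta$ be the family of nonempty sets $S\subset X$ such that, for every $\gamma>0$, one has $S\subset\lambda M_j+\gamma B_X$ for some $j$ and some $\lambda>0$. This is what we mean by a countably generated bornology.

**Definition 2.1.** The set $\partial^\beta f(x)$ is empty if $x\notin\operatorname{dom}f$. Otherwise it consists of those $x^*\in\partial^{CR}f(x)$ such that, for every $S\in\beta$,
$$\liminf_{t\searrow0,\ w\to0}\ \inf_{h\in S}\Big(\frac{f(x+t(h+w))-f(x)}t-\langle x^*,h\rangle\Big)\ge0 .$$

*Main examples:* (1) If $M_j=B_X$, then $\partial^\beta=\partial^F$.

(2) If the union of the spans of the $M_j$ is dense, then $\beta$ contains all singletons. In this case $\partial^\beta\subset\partial^H$, and the requirement $x^*\in\partial^{CR}f(x)$ is redundant.

(3) If $M_j=\{0\}$, we retain only that $\partial^\beta\subset\partial^{CR}$.

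**Definition 2.2.** Let $M$ be one of the sets $M_j$. A Lipschitz function $m:X\to\mathbb R$ is *$M$-rough* on a nonempty open set $U$ if there is $\varepsilon>0$ with the following property. For all $u\in U$ and $\delta\in(0,\varepsilon)$, there are finitely many $h_i\in\delta M$ and $\lambda_i\ge0$ such that
$$\sum\lambda_i=1,\qquad\sum\lambda_ih_i=0,\qquad\sum\lambda_i\,m(u+h_i)<m(u)-\varepsilon\delta .$$

The model is the negative of a rough norm in the sense of Leach and Whitfield [16]. The use of convex combinations to describe approximate subdifferentiability goes back to Fabian and Zhivkov [11]. Clearly, $m$ is not $M_j$-rough on $U$ if $\partial^\beta m(u)\neq\emptyset$ for some $u\in U$.

**Definition 2.3.** A continuous sublinear function $p$ *supports* $f$ at $x_0\in\operatorname{dom}f$ if there are $\rho,\kappa>0$ such that
$$f(x)+p(x_0-x)\ge f(x_0)+\kappa\|x-x_0\|\qquad\text{for all }x\in B:=x_0+\rho B_X.\tag{2.1}$$
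The associated *local envelope* is
$$m(u):=\inf_{x\in B}\big(f(x)+p(u-x)\big),\qquad u\in X.$$
We call $f$ *mild* at $x_0$ if no local envelope at $x_0$ is $M_j$-rough on a neighborhood of $x_0$, for any $j$. It is mild on a set if it is mild at each point of $\operatorname{dom}f$ in that set.

Choose $L>0$ with $p\le L\|\cdot\|$, so that $p$ is Lipschitz of rank $L$. The envelope is finite, $m(x_0)=f(x_0)$, and $m(u')\le m(u)+p(u'-u)$. If $x\in B$ attains the infimum defining $m(u)$ within $\gamma$, then
$$\kappa\|x-x_0\|\le f(x)+p(x_0-x)-f(x_0)\le2L\|u-x_0\|+\gamma.\tag{2.2}$$
Hence the germ of $m$ at $x_0$ does not change when $\rho$ is decreased. In particular, mildness at $x_0$ depends only on the germ of $f$.

If $f$ is proper and bounded below, a *regularization* of $f$ is a function
$$(f\,\square\,g)(u):=\inf_{x\in X}\big(f(x)+g(u-x)\big),$$
where $g$ is convex, Lipschitz and coercive. Regularizations are Lipschitz and bounded below.

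**Proposition 2.4.** *If $f$ is bounded below, each local envelope at $x_0$ agrees near $x_0$ with a regularization of $f$.*

*Proof.* Let $g:=p+K(\|\cdot\|-\rho/2)^+$, where $K>3L$ satisfies
$$\inf f+(K/3-L)\,3\rho/4>f(x_0)+L\rho .$$
Suppose $\|u-x_0\|\le\min\{\rho/4,\kappa\rho/(9L)\}$. Both $m(u)$ and $(f\square g)(u)$ are at most $f(x_0)+L\|u-x_0\|$.

If $x\notin B$, then $\|u-x\|\ge3\rho/4$ and $g(u-x)\ge(K/3-L)\|u-x\|$. If $x\in B$ and $\|x-x_0\|>\rho/4$, then
$$f(x)+g(u-x)\ge f(x)+p(u-x)\ge f(x_0)+\kappa\rho/4-L\|u-x_0\|.$$
So both infima may be restricted to $\|x-x_0\|\le\rho/4$, where $g(u-x)=p(u-x)$. $\square$

## 3. Existence of subgradients

The first lemma replaces a supporting cone by one that is nearly flat along $M_j$. It also keeps the old cone, slightly enlarged, on the whole of the old ball.

**Lemma 3.1** (Flattening). *Suppose that (2.1) holds and that $f$ is mild at $x_0$. Let $M$ be one of the $M_j$ and let $\eta>0$. There exist $x_1\in\operatorname{dom}f$ and a continuous sublinear function $p_1$ supporting $f$ at $x_1$ such that*

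(a) $\|x_1-x_0\|\le\eta$ *and* $|f(x_1)-f(x_0)|\le\eta$;

(b) $f(x)+p(x_1-x)+\eta\|x-x_1\|\ge f(x_1)$ *for all* $x\in B$;

(c) $p_1\le p+2\eta\|\cdot\|$, *and* $p_1(h)+p_1(-h)\le6\eta$ *for all* $h\in M$.

*Proof.* Let $m$ be the local envelope, and let $0<\varepsilon<\eta^2/(6L)$ be small. By mildness there are $u$ with $\|u-x_0\|<\varepsilon$ and $\delta\in(0,\varepsilon)$ for which the inequality of Definition 2.2 never occurs. Thus the greatest convex minorant $\psi$ of $h\mapsto m(u+h)$ on $\delta M$ satisfies $\psi(0)\ge m(u)-\varepsilon\delta$.

*Step 1: an almost supporting functional.* The function $\psi$ is finite, and $0$ is an algebraic interior point of $\delta M$ in its span. So there is a linear form $\ell$ on this span with $\ell\le\psi-\psi(0)$ on $\delta M$. Consequently
$$\ell(h)-\varepsilon\delta\le m(u+h)-m(u)\le p(h),\qquad h\in\delta M.$$
By the Hahn–Banach theorem, some continuous affine minorant of $p$ majorizes $\ell-\varepsilon\delta$ on $\delta M$. Its linear part $u^*$ satisfies $u^*\le p$, and its constant term is nonpositive. Hence $\ell-u^*\le\varepsilon\delta$ on $\delta M$, and by symmetry $|\ell-u^*|\le\varepsilon\delta$ there. It follows that
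$$m(u+h)\ge m(u)+\langle u^*,h\rangle-2\varepsilon\delta,\qquad h\in\delta M.\tag{3.1}$$

*Step 2: return to $f$.* Define the convex function
$$\theta(k):=\inf_{h\in\delta M}\big(p(k-h)+\langle u^*,h\rangle\big),\qquad k\in X.$$
It satisfies $u^*\le\theta\le p$ and $\theta=u^*$ on $\delta M$, and also $\theta(k')\le\theta(k)+p(k'-k)$ for all $k,k'$. Since $m(u-k)+p(k-h)\ge m(u-h)$, inequality (3.1) gives
$$m(u-k)+\theta(k)\ge m(u)-2\varepsilon\delta,\qquad k\in X.$$
Choose $y\in B$ with $f(y)+p(u-y)\le m(u)+\varepsilon\delta$. For $x\in B$ and $k=y-x$ we have $m(u-k)\le f(x)+p(u-y)$. Therefore
$$F(x):=f(x)+\theta(y-x)\ge f(y)-3\varepsilon\delta=F(y)-3\varepsilon\delta,\qquad x\in B .$$
By (E), there is $x_1\in B$ minimizing $F+\eta\|\cdot-x_1\|$ on $B$, with
$$\|x_1-y\|\le3\varepsilon\delta/\eta,\qquad|F(x_1)-F(y)|\le3\varepsilon\delta .$$
By (2.2), $y\to_fx_0$ as $\varepsilon\to0$, and then $x_1\to_fx_0$ as well. We fix $\varepsilon$ so small that (a) holds and $x_1$ is interior to $B$. Assertion (b) follows from $\theta(y-x)-\theta(y-x_1)\le p(x_1-x)$.

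*Step 3: the new cone.* Set
$$D:=\{z^*\in X^*\mid z^*\le p,\ \ \langle z^*-u^*,h\rangle\le\eta\ \ \forall h\in M\}.$$
This set is bounded and contains $u^*$. Let $\|k\|\le\eta\delta/(2L)$ and $z^*\in\partial\theta(k)$. Then $z^*\le p$, and for $h\in M$,
$$\delta\langle u^*,h\rangle=\theta(\delta h)\ge\theta(k)+\langle z^*,\delta h-k\rangle\ge\delta\langle z^*,h\rangle-2L\|k\| .$$
So $z^*\in D$.

The choice of $\varepsilon$ ensures that $\|y-x_1\|<\eta\delta/(2L)$. For $x$ near $x_1$, any subgradient of $\theta$ at $y-x$ therefore belongs to $D$, whence
$$\theta(y-x)-\theta(y-x_1)\le\sigma_D(x_1-x).$$
By the minimality of $x_1$, the function $p_1:=\sigma_D+2\eta\|\cdot\|$ supports $f$ at $x_1$, with constant $\eta$. Assertion (c) follows from the definition of $D$ and the inclusion $M\subset B_X$. $\square$

**Theorem 3.2** (Subgradients below a supporting cone). *Let $f$ be mild on an open set $U$, let $p$ support $f$ at $x_0\in U$, and let $\varepsilon>0$. There exist $\bar x\in U$ and $x^*\in\partial^\beta f(\bar x)$ with*
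$$\|\bar x-x_0\|\le\varepsilon,\qquad|f(\bar x)-f(x_0)|\le\varepsilon,\qquad x^*\le p+\varepsilon\|\cdot\| .$$

*Proof.* Let $p_0:=p\le L\|\cdot\|$ and $\Lambda:=L+1$. Choose $\rho_0\le1$ so that (2.1) holds on $B_0:=x_0+\rho_0B_X\subset U$. Choose $\eta_0>0$ with $4\Lambda\eta_0\le\min\{\varepsilon,\rho_0\}$. Let $(N_n)_{n\ge0}$ list each $M_j$ infinitely often.

Suppose that $\eta_n$ is given and that $p_n$ supports $f$ at $x_n$ on $B_n:=x_n+\rho_nB_X$. Lemma 3.1, with $M=N_n$ and $\eta=\eta_n$, provides $x_{n+1}$ and $p_{n+1}$. Choose a radius $\rho_{n+1}\le2^{-n-1}$ for which (2.1) holds at $x_{n+1}$, and put
$$\eta_{n+1}:=\frac{\eta_n\rho_{n+1}}{4\Lambda+4}.$$
Then $\eta_{n+1}\le\eta_n/2$ and $\eta_n\le\rho_n/4$. All the points stay in $U$, so the construction continues indefinitely. The sequence $(x_n)$ converges to some $\bar x$, and by (a) and lower semicontinuity,
$$\|\bar x-x_n\|\le2\eta_n\le\rho_n/2,\qquad f(\bar x)\le f(x_n)+2\eta_n.\tag{3.2}$$
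Together with (2.1), this proves the first two estimates of the theorem.

Put $P_n:=p_n+4\eta_n\|\cdot\|$. By (c), $P_{n+1}\le P_n\le P_0\le\Lambda\|\cdot\|$. We claim that, for every $k$,
$$f(x)+P_k(\bar x-x)\ge f(\bar x)\qquad\text{for all }x\in B_k.\tag{3.3}$$
Let $x\in B_k$ with $x\ne\bar x$, and let $n\ge k$ be the last index for which $x\in B_n$. Since $x\notin B_{n+1}$, (3.2) gives $\|x-\bar x\|\ge\rho_{n+1}/2$. The function $q:=p_n+\eta_n\|\cdot\|$ is Lipschitz of rank $\Lambda$. By (b) and (3.2),
$$\begin{aligned}f(x)+q(\bar x-x)&\ge f(x_{n+1})-2\Lambda\eta_{n+1}\\&\ge f(\bar x)-(2\Lambda+2)\eta_{n+1}\ \ge\ f(\bar x)-\eta_n\|x-\bar x\| .\end{aligned}$$
As $q+\eta_n\|\cdot\|\le P_n\le P_k$, the claim follows.

The point $\bar x$ is interior to each $B_k$. By (3.3) and (C), the sets $\{x^*\in\partial^{CR}f(\bar x)\mid x^*\le P_k\}$ are nonempty. They are weak\* compact and decrease with $k$, so they have a common element $x^*$. In particular, $x^*\le P_0\le p+\varepsilon\|\cdot\|$.

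It remains to check Definition 2.1. By (c), for $h\in N_n$,
$$P_{n+1}(-h)\le-P_{n+1}(h)+10\eta_n\le-\langle x^*,h\rangle+10\eta_n .$$
Given $S\in\beta$ and $\gamma>0$, write $S\subset\lambda M_j+\gamma B_X$, and choose $n$ with $N_n=M_j$ and $10\lambda\eta_n\le\gamma$. For all sufficiently small $t>0$, all $h\in S$ and all $w\in B_X$, (3.3) yields
$$\frac{f(\bar x+t(h+w))-f(\bar x)}t\ge-P_{n+1}(-h-w)\ge\langle x^*,h\rangle-(1+2\Lambda)\gamma-\Lambda\|w\| .$$
Hence $x^*\in\partial^\beta f(\bar x)$. $\square$

*Remark 3.2.1.* Passing from an inf-convolution to the function itself is a classical device; see Ioffe [13], and Jules and Lassonde [14], who derive trustworthiness from the dense subdifferentiability of all lower semicontinuous functions. Shrinking sets of functionals occur, for convex functions, in Preiss, Phelps and Namioka [20]. Here the hypothesis concerns one function, allows an error at a single scale, and does not require the inf-convolutions to be attained.

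**Corollary 3.3** (Convex perturbation). *Let $f$ be mild near $z$, let $g$ be convex and Lipschitz, and suppose that $f+g$ has a finite local minimum at $z$. For every $\varepsilon>0$ there are $x\in X$, $x^*\in\partial^\beta f(x)$ and $y^*\in\partial_\varepsilon g(z)$ with*
$$\|x-z\|\le\varepsilon,\qquad|f(x)-f(z)|\le\varepsilon,\qquad\|x^*+y^*\|\le\varepsilon .$$

*Proof.* The set $D:=\partial_\varepsilon g(z)$ is convex and weak\* compact. It contains $\partial g(x)$ for all $x$ near $z$, so $g(x)-g(z)\le\sigma_D(x-z)$ for such $x$. Hence $\sigma_{-D}+(\varepsilon/2)\|\cdot\|$ supports $f$ at $z$. Theorem 3.2, applied with $\varepsilon/2$, gives $x$ and a subgradient $x^*\le\sigma_{-D}+\varepsilon\|\cdot\|$. The last inequality means that $x^*\in-D+\varepsilon B^*$. $\square$

## 4. The Approximate Mean Value Inequality

For $a\in X$ and a convex set $C$, put $[a,C]:=\{a+t(y-a)\mid 0\le t\le1,\ y\in C\}$. The following theorem is our main result.

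**Theorem 4.1** (Approximate mean value inequality). *Let $X$ be any Banach space, let $a\in\operatorname{dom}f$, and let $C$ be nonempty, bounded and convex. Suppose that, for some $\rho>0$, $f$ is mild and bounded below on*
$$A:=\{x\mid \operatorname{dist}(x,[a,C])\le\rho\}.$$
*Let $r$ be a real number with $r\le\lim_{\delta\searrow0}\inf\{f(x)\mid\operatorname{dist}(x,C)<\delta\}$. Then there are $x_n$ and $x_n^*\in\partial^\beta f(x_n)$ such that*

(i) $\operatorname{dist}(x_n,[a,C])\to0$ *and* $\limsup_nf(x_n)\le\inf_{[a,C]}f+|r-f(a)|$;

(ii) $\liminf_n\inf_{y\in C}\langle x_n^*,y-a\rangle\ge r-f(a)$.

*If $C$ is compact, the sequences can be chosen so that, for some $t_0\in[0,1)$ and $c\in a+t_0(C-a)$,*

(iii) $f(c)\le f(a)+t_0(r-f(a))$, $\ x_n\to_fc$, *and* $\liminf_n\langle x_n^*,c-x_n\rangle\ge0$.

*In particular, a function that is mild on $X$ satisfies the Approximate Mean Value Inequality for $\partial^\beta$.*

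*Proof.* Put $s:=r-f(a)$ and $R:=\sup_{y\in C}\|y-a\|$. Consider the convex set
$$E:=\{(t,a+t(y-a))\mid0\le t\le1,\ y\in C\}$$
and, for $K>0$, the numbers
$$\mu_K:=\inf\{f(x)-st+K\|x-w\|\mid x\in A,\ (t,w)\in E\}.$$
They increase with $K$ to a finite limit $\mu\le f(a)$.

If $(x,t,w)$ attains $\mu_{2K}$ within $1/K$, then $K\|x-w\|\le\mu_{2K}-\mu_K+1/K$. So there are $c_k\in A$ and $(t_k,w_k)\in E$, $k\ge1$, with
$$\|c_k-w_k\|\to0,\qquad t_k\to t_0,\qquad f(c_k)-st_k\to\mu .$$
We may assume that $t_0<1$. Indeed, if $t_0=1$, then $\operatorname{dist}(c_k,C)\to0$, so $\mu\ge r-s=f(a)$, and the constant sequence $(a,0,a)$ can be used instead. If $C$ is compact, we pass to a convergent subsequence and use lower semicontinuity. This allows us to take a constant sequence $(c,t_0,c)$, with $(t_0,c)\in E$ and $f(c)=\mu+st_0$.

Let $n$ be large and put $\eta:=n^{-2}$. Choose $K$ with $\mu_K\ge\mu-\eta$, and define
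$$g(x):=\inf_{(t,w)\in E}\big(-st+|t-t_0|/n+K\|x-w\|\big).$$
This function is convex and Lipschitz of rank $K$, and $f+g\ge\mu-\eta$ on $A$. For $k$ large, $(f+g)(c_k)\le\mu+\eta$ and $\|c_k-w_k\|\le1/n$.

By (E) there is $z\in A$, with $\|z-c_k\|\le2/n$ and $(f+g)(z)\le\mu+\eta$, which minimizes $f+G$ on $A$, where
$$G:=g+\|\cdot-z\|/n .$$
For $n>3/\rho$, the point $z$ is interior to $A$. Corollary 3.3, with $\varepsilon=\eta/(K+1)$, provides $x_n$, $x_n^*\in\partial^\beta f(x_n)$ and $y^*\in\partial_\eta G(z)$ such that
$$(K+1)\|x_n-z\|\le\eta,\qquad|f(x_n)-f(z)|\le\eta,\qquad\|x_n^*+y^*\|\le\eta.\tag{4.1}$$

Let $(t,w)\in E$ attain $g(z)$ within $\eta$. Then
$$\big(f(z)-st+K\|z-w\|\big)+|t-t_0|/n\le\mu+2\eta .$$
The term in parentheses is at least $\mu-\eta$. Hence
$$|t-t_0|\le3/n,\qquad f(z)\le\mu+st_0+3|s|/n+2\eta.\tag{4.2}$$
Since $\mu+st_0\le\inf_{[a,C]}f+|s|$, this proves (i).

Put $\lambda:=(1-t_0)/2$. For $n$ large we have $t+\lambda\le1$, so $(t+\lambda,w+\lambda(y-a))\in E$ for every $y\in C$. Therefore
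$$\lambda\langle y^*,y-a\rangle\le G(z+\lambda(y-a))-G(z)+\eta\le-s\lambda+\lambda(1+R)/n+2\eta .$$
Together with (4.1), this proves (ii).

Now let $C$ be compact. Then $f(c)=\mu+st_0\le f(a)+st_0$ and $x_n\to c$. By (4.1), (4.2) and lower semicontinuity, $x_n\to_fc$. Moreover,
$$G(c)\le\mu-f(c)+2\eta,\qquad G(z)\ge\mu-\eta-f(z),\qquad\|y^*\|\le K+1 .$$
It follows that
$$\langle y^*,c-x_n\rangle\le G(c)-G(z)+2\eta\le f(z)-f(c)+5\eta .$$
The right side tends to $0$, and (4.1) gives (iii).

For the last assertion, take $C=\{b\}$. By lower semicontinuity, $f$ is bounded below on a uniform neighborhood of $[a,b]$, and the condition on $r$ reads $r\le f(b)$. $\square$

*Remark 4.1.1.* Conclusion (ii) has the form introduced by Clarke and Ledyaev [6]. Auxiliary convex functions similar to $g$ are used by Hamamdjiev and Ivanov [12], who take a rule like Corollary 3.3 as an axiom for all functions. The new ingredient is Theorem 3.2, which establishes that rule for a single function with no assumption on the space.

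**Theorem 4.2** (Characterization). *Let $f$ be proper and bounded below on any Banach space. The following are equivalent:*

(a) *no regularization of $f$ is $M_j$-rough on a nonempty open set, for any $j$;*

(b) *every regularization of $f$ has $\partial^\beta$-subgradients at a dense set of points;*

(c) *$f$ and all its regularizations satisfy the Approximate Mean Value Inequality for $\partial^\beta$.*

*Proof.* Applying (c) to short segments gives (b). The observation after Definition 2.2 shows that (b) implies (a).

Assume (a). If $g$ and $g'$ are convex, Lipschitz and coercive, then so is $g\square g'$, and $(f\square g)\square g'=f\square(g\square g')$. Hence every regularization of $f$ also satisfies (a). By Proposition 2.4, $f$ and its regularizations are mild on $X$, and Theorem 4.1 gives (c). $\square$

*Remark 4.2.1.* We do not assert that the inequality for $f$ alone implies (a). Nor can (a) be replaced by nonroughness of $f$ itself, even for Lipschitz $f$; see Theorem 6.3.

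**Corollary 4.3** (All lower semicontinuous functions). *Every lower semicontinuous function on $X$ satisfies the Approximate Mean Value Inequality for $\partial^\beta$ if and only if every $M_j$ is an Asplund set. In that case every such function is mild.*

*Proof.* Suppose that $M_j\subset T(B_Y)$ with $Y$ Asplund, and let $m$ be a local envelope at $x_0$. By (F), the function $m(x_0+T\,\cdot)$ has a Fréchet subgradient $y^*$ at a point $y$ as close to $0$ as we wish. This function is constant along $\ker T$, so $y^*$ vanishes on $\ker T$.

Put $u:=x_0+Ty$. Let $h_i=\delta Ty_i$ with $y_i\in B_Y$, and suppose that a convex combination $\sum\lambda_ih_i$ is zero. Then $\sum\lambda_iy_i\in\ker T$. Consequently $\sum\lambda_im(u+h_i)\ge m(u)-o(\delta)$, uniformly over such combinations. This proves mildness, and Theorem 4.1 applies.

Conversely, suppose that $M_j$ is not an Asplund set. There are a nonempty bounded set $D\subset X^*$ and $\varepsilon>0$ such that every nonempty relatively weak\* open subset of $D$ has $M_j$-diameter greater than $\varepsilon$. Given $u\in X$ and $t>0$, apply this to
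$$\{z^*\in D\mid\langle z^*,u\rangle>\sigma_D(u)-\varepsilon t/4\}.$$
We obtain $h\in M_j$ with $\sigma_D(u+th)+\sigma_D(u-th)-2\sigma_D(u)\ge\varepsilon t/2$. Thus $-\sigma_D$ has no $\partial^\beta$-subgradient at any point. $\square$

*Remark 4.3.1.* (a) For $M_j=B_X$ we recover the Asplund space theorem of [17], and hence the Fréchet case of [1, Theorem 4.2]. For $M_j=\{0\}$ we recover its Clarke–Rockafellar case.

(b) If some operator from an Asplund space has dense range in $X$, we obtain the inequality for $\partial^H$. Related results on partial smoothness and on Asplund generated spaces appear in [4] and [10].

## 5. Subdifferential criteria

Through Theorem 4.1, the following criteria of [1] become available for mild functions in every Banach space.

**Theorem 5.1** (Criteria). *Let $f$ be mild on $X$.*

(a) *Let $U$ be an open convex set meeting $\operatorname{dom}f$. If $\partial^\beta f(x)\subset LB^*$ for all $x\in U$, then $f$ is Lipschitz of rank $L$ on $U$.*

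(b) *If all $\partial^\beta$-subgradients of $f$ are nonpositive on a cone $K$, then $f(x+k)\le f(x)$ for all $x\in X$ and $k\in K$.*

(c) *If $\partial^\beta f$ is quasimonotone, then $f$ is quasiconvex.*

(d) *If $\partial^\beta f$ is monotone, then $f$ is convex.*

*Proof.* For $\alpha\in X^*$ we have $\partial^\beta(f+\alpha)=\partial^\beta f+\alpha$. Also, $p$ supports $f+\alpha$ if and only if $p-\alpha$ supports $f$, and the two envelopes differ by $\alpha$. So $f+\alpha$ is mild and satisfies the Approximate Mean Value Inequality. These are the only properties of the space and the subdifferential used in the proofs of [1, Theorems 5.2–5.5], which therefore apply unchanged. $\square$

## 6. Classes of mild functions

In this section $M_j=B_X$, so that $\partial^\beta=\partial^F$, and *rough* means $B_X$-rough. Let $\tau$ be the topology on $X$ generated by the seminorms $\|T\,\cdot\|$, where $T$ ranges over the bounded operators from $X$ into Asplund spaces. It is finer than the weak topology.

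**Lemma 6.1.** *A Lipschitz function $m$ whose restrictions to bounded sets are $\tau$-lower semicontinuous is not rough on any nonempty open set.*

*Proof.* Let $B=u_0+rB_X$ lie in the given open set. Let $\varepsilon>0$ and put $\eta:=\varepsilon r/8$. Finite products of Asplund spaces are Asplund. So there is an operator $T$ into an Asplund space $Y$ such that $m(u)\ge m(u_0)-\eta$ whenever $u\in B$ and $\|T(u-u_0)\|\le1$. Replacing $T$ by a large multiple, we obtain
$$m(u)+\|T(u-u_0)\|\ge m(u_0)-\eta,\qquad u\in B .$$
The function
$$\psi(y):=\inf_{u\in B}\big(m(u)+\varepsilon\|u-u_0\|+\|T(u-u_0)-y\|\big)$$
is Lipschitz on $Y$. By (F), it has a Fréchet subgradient $y^*$ at some $y$ with $\|y\|\le\eta$. Choose $0<\delta<\min\{\varepsilon,r/2\}$ such that
$$\psi(y+Th)\ge\psi(y)+\langle y^*,Th\rangle-\varepsilon\delta,\qquad\|h\|\le\delta .$$
Let $u\in B$ attain $\psi(y)$ within $\min\{\eta,\varepsilon\delta\}$. Then
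$$m(u_0)-2\eta+\varepsilon\|u-u_0\|\le\psi(y)+\eta\le m(u_0)+2\eta,$$
so $\|u-u_0\|\le r/2$. For $\|h\|\le\delta$ we may use $u+h\in B$ in the definition of $\psi(y+Th)$. This gives
$$m(u+h)-m(u)\ge\psi(y+Th)-\psi(y)-2\varepsilon\delta\ge\langle T^*y^*,h\rangle-3\varepsilon\delta .$$
Since $\varepsilon$ is arbitrary, $m$ is not rough. $\square$

**Theorem 6.2** (Mild functions). *In each of the following cases the lower semicontinuous function $f$ is mild on $X$, so that Theorems 4.1 and 5.1 apply with Fréchet subgradients.*

(a) *$X=L^\infty(\nu;\mathbb R^d)$ for a finite measure $\nu$, or $X=C(\Omega;\mathbb R^d)$ for a compact space $\Omega$ with a finite Borel measure $\nu$. The function $f$ is real-valued, and for all $R,\eta>0$ there is $\delta>0$ such that*
$$\|x\|,\|x'\|\le R\ \text{ and }\ \nu\{x\ne x'\}\le\delta\quad\Longrightarrow\quad|f(x)-f(x')|\le\eta .$$

(b) *$f(x+k)\ge f(x)$ for all $x\in X$ and $k\in K$, where $K$ is a closed convex cone whose dual cone $K^+\subset X^*$ is norm separable.*

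(c) *$f$ is obtained by finitely many sums, maxima and minima from lower semicontinuous quasiconvex functions and from real functions that are weakly uniformly continuous on bounded sets.*

(d) *$\partial^Ff=\partial^{CR}f$.*

*Proof.* Fix $x_0\in\operatorname{dom}f$. In cases (a) and (b), replace $f$ by $\max\{f,f(x_0)-1\}$. This preserves both the hypothesis and the germ at $x_0$. By Proposition 2.4 and Lemma 6.1, it is then enough to show that every regularization $m=f\square g$ is $\tau$-continuous on bounded sets. Let $L$ be a Lipschitz rank of $g$.

(a) Let $u$ and $u+h$ range over a bounded set, and let $0<\eta<1$. Choose $x$ attaining $m(u)$ within $\eta$. Such points $x$ stay in a bounded set, because $g$ is coercive and $f$ is bounded below.

Write $h=h'+h''$, where $h'$ is the pointwise radial truncation of $h$ at level $\eta$. Then $\|h'\|\le\eta$ and $\|h''\|\le\|h\|$, while $\nu\{h''\ne0\}\le\eta^{-2}\|h\|_{L^2(\nu)}^2$. If $\|h\|_{L^2(\nu)}$ is small enough, the hypothesis gives
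$$m(u+h)\le f(x+h'')+g(u-x+h')\le m(u)+(2+L)\eta .$$
By symmetry, $m$ is uniformly continuous on bounded sets for the $L^2(\nu)$ seminorm. This suffices, since Hilbert spaces are Asplund.

(b) The function $m$ inherits the monotonicity of $f$. With $D:=K^+\cap B^*$, we therefore have
$$m(u)-m(u+h)\le L\operatorname{dist}(h,K)=L\,\sigma_D(-h).$$
Hence $|m(u+h)-m(u)|\le L\|Th\|$, where $T:X\to C(D,w^*)$ is the evaluation operator. The adjoint $T^*$ maps the unit ball onto $\operatorname{conv}(D\cup-D)$, which is norm separable. By (S), $T$ factors through an Asplund space, so $m$ is $\tau$-continuous.

(c) Let $p$ support $f$ at $x_0$. Take the ball $B$ in (2.1) so small that all the functions from which $f$ is built are bounded below on it. Consider the following property of a function $F$ bounded below on $B$:

(Q) *For all real $s<t$, some finite union of convex sets lies between $B\cap\{F\le s\}$ and $B\cap\{F\le t\}$.*

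Quasiconvex functions satisfy (Q). So do weakly uniformly continuous functions, because finitely many functionals cut $B$ into finitely many convex pieces on which the oscillation is small. Property (Q) clearly passes to maxima and minima.

It also passes to sums. Put $\eta:=(t-s)/3$. On $B$, finitely many of the sets
$$\{F_1\le j\eta\}\cap\{F_2\le s-(j-1)\eta\},\qquad j\in\mathbb Z,$$
cover $\{F_1+F_2\le s\}$. After both levels are raised by $\eta$, these sets still lie in $\{F_1+F_2\le t\}$. We conclude that $f$ satisfies (Q).

Let $p\le L\|\cdot\|$. Only points with $f(x)\le f(x_0)+L\rho$ matter in the local envelope $m$. Given $\eta>0$, take a finite grid $(s_j)$ of step $\eta$ covering $[\inf_Bf,\ f(x_0)+L\rho]$. Let $C_{ji}$ be the nonempty convex sets given by (Q) for the levels $s_j<s_j+\eta$. Then $m$ is within $\eta$ of
$$u\mapsto\min_{j,i}\Big(s_j+\inf_{x\in C_{ji}}p(u-x)\Big),$$
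which is a finite minimum of continuous convex functions. So $m$ is weakly lower semicontinuous, and Lemma 6.1 applies.

(d) Let $p$ support $f$ at $x_0$. By (C), there is $x^*\in\partial^Ff(x_0)$ with $x^*\le p$. For $u\ne x_0$, let $x$ attain the local envelope $m(u)$ within $\|u-x_0\|^2$. By (2.2), $\|x-x_0\|=O(\|u-x_0\|)$ as $u\to x_0$. Hence
$$m(u)+\|u-x_0\|^2\ge f(x)+\langle x^*,u-x\rangle\ge m(x_0)+\langle x^*,u-x_0\rangle-o(\|u-x_0\|).$$
Thus $x^*\in\partial^Fm(x_0)$, and $m$ is not rough on any neighborhood of $x_0$. $\square$

*Remark 6.2.1.* (a) Case (a) includes the functionals $x\mapsto\int\Phi(t,x(t))\,d\nu$, where $\Phi$ is jointly measurable, lower semicontinuous in the second variable, and bounded in absolute value by an integrable function on each bounded set of that variable. By Gronwall's lemma it also includes the cost
$$u\mapsto\ell(y(1))+\int_0^1\Phi(t,y,u)\,dt,\qquad y'=V(t,y,u),\quad y(0)=y_0,$$
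as a function of the control $u\in L^\infty([0,1];\mathbb R^d)$. Here the state is finite dimensional, $\ell,\Phi,V$ are continuous, and $V$ is Lipschitz in $y$, uniformly for bounded $u$. Neither convexity nor differentiability is assumed. Since $L^\infty[0,1]$ has no Gâteaux smooth renorm, the main theorem of [1] does not give even Hadamard subgradients on this space.

(b) In $L^1[0,1]$, the convex order is defined by the cone
$$K=\Big\{h\ \Big|\ \int h\varphi\ge0\text{ for all continuous convex }\varphi\Big\}.$$
A uniformly bounded sequence of convex functions has a subsequence converging on $(0,1)$, and the limit extends to a continuous convex function on $[0,1]$. By the Krein–Šmulian and bipolar theorems, $K^+$ is therefore exactly the cone of continuous convex functions, which is norm separable. So case (b) covers every lower semicontinuous function on $L^1[0,1]$ that is monotone for the convex order.

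(c) In case (d) the inequality already follows from its Clarke–Rockafellar version. We include this case to show that mildness covers it.

Finally, we show that the hypothesis has to be placed on the envelopes.

**Theorem 6.3** (Nonroughness of the function is insufficient). *There is a Lipschitz, weakly lower semicontinuous function on $\ell_1$, bounded below, which is not rough on any nonempty open set and has no Fréchet subgradient at any point.*

*Proof.* Write the elements of $\ell_1$ as $x=(x_n)_{n\ge1}$, with blocks $x_n=(s_k,t_k)_{k\ge1}$ of norm $\|x_n\|=\sum_k(|s_k|+|t_k|)$. Define
$$G_n(x_n):=\sum_k\Big(\big|t_k-2^{-n}|s_k|\big|-t_k\Big),\qquad F_n:=\max\{-2^{-n},\min\{1/n,G_n\}\},$$
and put $f(x):=\sum_nF_n(x_n)$.

Each $G_n$ vanishes at $0$, is Lipschitz of rank $2$, and satisfies $G_n(x_n)\ge-2^{-n}\|x_n\|$. Hence $f$ is Lipschitz of rank $2$. Each $G_n$ is also weakly lower semicontinuous, being a sum of nonnegative weakly continuous functions minus a continuous linear form. Since $f+1=\sum_n(F_n+2^{-n})$ has nonnegative terms, $f$ is weakly lower semicontinuous and bounded below. By Lemma 6.1, it is nowhere rough.

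Suppose that $x^*\in\partial^Ff(x)$. Since $\sum\|x_n\|<\infty$, there are infinitely many $n$ with $\|x_n\|<1/(2n)$. Fix such an $n$, so that $F_n=G_n$ near $x_n$. Let $(s_k^*,t_k^*)$ be the coordinates of $x^*$ in this block.

For small $\delta>0$, let $h_k^\pm$ have the entry $\delta(\pm1,2^{-n})$ in place $k$ of block $n$, and zeros elsewhere. Because $(s_k,t_k)\to0$,
$$f(x+h_k^\pm)-f(x)\to-2^{-n}\delta\qquad(k\to\infty).$$
Add the two subgradient inequalities, let $k\to\infty$, divide by $\delta$, and let $\delta\to0$. The result is $\limsup_kt_k^*\le-1$. Choose $k$ with $t_k^*\le-1/2$.

There is $\delta_0>0$, independent of $n$, such that
$$f(x+h)\ge f(x)+\langle x^*,h\rangle-\|h\|/4\qquad\text{for }\|h\|\le\delta_0 .$$
Take $h$ with the single nonzero entry $(0,-\delta_0)$ in place $k$ of block $n$. Then
$$\delta_0/4\le f(x+h)-f(x)\le1/n+2^{-n},$$
which is false for large $n$. $\square$
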